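\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\thealgorithm}{\Alph{algorithm}}
\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\dec}{\mathrm{DEC}}
\newcommand{\pos}{\mathrm{POS}}
\newcommand{\inc}{\mathrm{INC}}

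\title{Eventual Linear Ranking Functions for Rational Loops\\
       by Linear Programming Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An eventual linear ranking function ranks a loop once a second linear
function, which increases at every iteration, has passed a threshold.
Bagnara and Mesnard showed that the existence of such a pair of functions is
decidable for single-path linear constraint loops over the rationals. Their
procedure eliminates quantifiers and then tests four systems, one of them
non-linear. We give a short proof that uses only Farkas' Lemma and linear
programming. It shows moreover that the problem can be solved in polynomial
time, whether or not the increasing function is given. For an unknown
increasing function, this bound was known, by work of Ben-Amram and Genaim,
for the variant in which the ranking function may have a constant term. Our
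proof covers the original definition, which allows no constant term, as well
as that variant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many termination provers reduce a program to simple loops and look for a
ranking function for each of them \cite{Survey}. The loops studied here are
\emph{single-path linear constraint} (SLC) loops over the rationals. In the
notation of constraint logic programming, such a loop $C$ is a rule
\[
  p(\bx) \leftarrow M\bz \ge \bd,\; p(\bx'),
  \qquad
  \bz = \begin{pmatrix} \bx \\ \bx' \end{pmatrix},
\]
with $M \in \Qset^{m \times 2n}$ and $\bd \in \Qset^m$. A \emph{transition}
from the state $\bx$ to the state $\bx'$ is a rational solution of
$M\bz \ge \bd$.

Whether $C$ has a linear ranking function can be decided by linear programming
\cite{PodelskiR04,SohnVG91}. Bagnara and Mesnard \cite{BagnaraM13} introduced
a weaker requirement: the linear function $\rho$ has to rank only those
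transitions on which an increasing linear function $f$ is large enough. They
proved that the existence of $\rho$ is decidable in polynomial time when $f$
is given \cite[Theorem~3.10]{BagnaraM13}. Their main result is that it remains
decidable when $f$ is unknown \cite[Theorem~3.16]{BagnaraM13}.

In both problems, Farkas' Lemma produces constraints that contain products of
unknowns. Bagnara and Mesnard distinguish four cases, according to which of
two multipliers vanish. For an unknown $f$, they also compute the set of all
increasing functions by quantifier elimination. One of the four cases is then
still non-linear, so their theorem rests on a decision procedure for
non-linear arithmetic.

Our proof needs neither that procedure, nor the elimination, nor the four
systems. After one substitution, the only products left occur in inequalities
$\alpha_i \le t\beta_i$, with $\beta_i \ge 0$ and a single unknown $t > 0$. As
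$t$ may be taken as large as we please, these say only that
\[
  \beta_i = 0 \implies \alpha_i \le 0,
\]
and such implications can be propagated like Horn clauses. The same
observation settles both problems, and in polynomial time. The substitution
comes from Ben-Amram and Genaim \cite{Ben-AmramG17}, who used it for ranking
functions with a constant term. The propagation is known from temporal
reasoning \cite{JonssonB96,Koubarakis96}. We prove what we need of both.

Section~\ref{sec:linear} presents the tools from linear programming.
Section~\ref{sec:elrf} solves the two problems and then derives the theorems
of \cite{BagnaraM13} in their original form. Section~\ref{sec:related}
compares the proof with earlier ones, and Section~\ref{sec:conclusion}
concludes.

\section{Linear Constraints}
\label{sec:linear}

All numbers are rational unless we say otherwise. A \emph{linear} function has
no constant term, whereas an \emph{affine} function may have one. A
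\emph{linear system} is a finite conjunction of equations and non-strict
inequalities between affine functions.

\subsection{Farkas' Lemma and Linear Programming}

We use two classical results. The first is Farkas' Lemma
\cite[Corollary~7.1h]{Schrijver86}: a satisfiable system $M\bz \ge \bd$
implies $g(\bz) \ge \gamma$, with $g$ linear, if and only if there is a row
vector $\bu \ge \bzero$ such that
\[
  g(\bz) = \bu M\bz \qquad\text{and}\qquad \bu\bd \ge \gamma.
\]
Here and below, an equation between linear functions of $\bz$ is an identity.
It abbreviates the equations between their coefficients, and $\bz$ is not one
of the unknowns.

The second is that linear programs can be solved in polynomial time
\cite[Theorem~13.4]{Schrijver86}. In particular, we can test whether a linear
system has a solution, or a solution that makes given affine functions
strictly positive, and compute one when it exists.

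\subsection{An Unknown Scale Factor}

\begin{lemma}
\label{lem:scale}
Let $S$ be a linear system and let $\alpha_i$, $\beta_i$, for $1 \le i \le r$,
be affine functions of its unknowns such that $S$ implies $\beta_i \ge 0$. In
polynomial time, one can find a solution of $S$ and a number $t > 0$ with
$\alpha_i \le t\beta_i$ for all $i$, or determine that there are none.
\end{lemma}

\begin{proof}
While $S$ is satisfiable and implies $\beta_i = 0$ for some unmarked $i$, mark
$i$ and add $\alpha_i \le 0$ to $S$. This discards none of the solutions we
seek, so there are none if the final $S$ is unsatisfiable. Otherwise, take one
solution of the final $S$ and, for each unmarked $i$, a solution with
$\beta_i > 0$. Their average is a solution with $\beta_i > 0$ for every
unmarked $i$ and $\alpha_i \le 0 = \beta_i$ for every marked $i$. Let $t$ be
the maximum of $1$ and the ratios $\alpha_i/\beta_i$ with $i$ unmarked. We
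have solved $O(r^2)$ linear programs, each of size linear in the input.
\end{proof}

\section{Eventual Linear Ranking Functions}
\label{sec:elrf}

As in \cite{BagnaraM13}, we assume that $C$ has at least one transition.
Otherwise, which one linear program detects, all the requirements below hold
vacuously. For a function $g$ on states, we write
$\Delta g = g(\bx) - g(\bx')$.

\begin{definition}[\cite{BagnaraM13}]
A linear function $f$ is \emph{increasing} for $C$ if $-\Delta f \ge 1$ on
every transition. Given such an $f$, a linear function $\rho$ is an
\emph{eventual linear ranking function} (ELRF) for $(C,f)$ if there is a
\emph{threshold} $k$ such that $\rho(\bx) \ge 0$ and $\Delta\rho \ge 1$ on
every transition with $f(\bx) \ge k$.
\end{definition}

The first step is the usual application of Farkas' Lemma, which is also the
starting point of \cite{BagnaraM13}. Consider the following constraints on a
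linear function $\rho$, a number $k$, and multipliers $\lambda, \mu \ge 0$ and
$\bu, \bv \ge \bzero$:
\begin{equation}
\label{eq:cert}
  \left\{
  \begin{aligned}
    \rho(\bx)  &= \mu f(\bx) + \bu M\bz,     &\qquad \mu k + \bu\bd     &\ge 0, \\
    \Delta\rho &= \lambda f(\bx) + \bv M\bz, &\qquad \lambda k + \bv\bd &\ge 1.
  \end{aligned}
  \right.
\end{equation}

\begin{lemma}
\label{lem:cert}
Let $f$ be increasing for $C$. In any solution of \eqref{eq:cert}, $\rho$ is
an ELRF for $(C,f)$ with threshold $k$. Conversely, if $(C,f)$ has an ELRF,
then \eqref{eq:cert} has a solution with $k > 0$.
\end{lemma}

\begin{proof}
The first claim follows by using $M\bz \ge \bd$ and $f(\bx) \ge k$ in
\eqref{eq:cert}. For the second, take an ELRF and raise its threshold $k$ so
that $k > 0$. If some transition has $f(\bx) \ge k$, apply Farkas' Lemma twice
to the system $M\bz \ge \bd$, $f(\bx) \ge k$. If none has, Farkas' Lemma gives
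$\bv \ge \bzero$ with $-f(\bx) = \bv M\bz$ and $\bv\bd \ge -k$. Then
$\rho = 0$, $\mu = 0$, $\bu = \bzero$, $\lambda = 1$ solve \eqref{eq:cert}
with threshold $k+1$.
\end{proof}

\subsection{Detection with a Given Increasing Function}

\begin{example}
\label{ex:running}
Let $C_\gamma$ be the loop
\[
  p(x,y) \leftarrow x \ge \gamma,\; x + y - x' \ge 0,\; y - y' \ge 1,\; p(x',y'),
\]
so that $\bd = (\gamma,0,1)^T$. The loops $C_0$ and $C_{-1}$ are Examples~3.1
and~3.13 of \cite{BagnaraM13}. For $C_0$ and $f = -y$, a solution of
\eqref{eq:cert} is $\rho = x$, $k = 1$, $\mu = 0$, $\bu = (1,0,0)$,
$\lambda = 1$, $\bv = (0,1,0)$.
\end{example}

When $f$ is given, the threshold itself is the scale factor.

\begin{theorem}
\label{thm:given}
Given a rational SLC loop $C$ and an increasing function $f$ for $C$, one can
decide in polynomial time whether $(C,f)$ has an ELRF and, if so, compute one
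together with a threshold.
\end{theorem}

\begin{proof}
For a fixed $f$, the identities in \eqref{eq:cert} and the sign conditions on
the multipliers form a linear system. The two inequalities read
$-\bu\bd \le k\mu$ and $1 - \bv\bd \le k\lambda$. Apply
Lemma~\ref{lem:scale} with $t = k$, and conclude by Lemma~\ref{lem:cert}.
\end{proof}

\subsection{Fully Automated Detection}

When $f$ is unknown, \eqref{eq:cert} also contains the products $\mu f$ and
$\lambda f$. We absorb the first into a new unknown $h = \rho - \mu f$ and
remove the second by scaling. This leads to a \emph{linear} system, whose
unknowns are the coefficients of two linear functions $f$, $h$ and three row
vectors $\bw, \bu, \bs \ge \bzero$:
\begin{equation}
\label{eq:lin}
  \left\{
  \begin{aligned}
    -\Delta f &= \bw M\bz, \qquad \bw\bd \ge 1, \\
    h(\bx)    &= \bu M\bz, \\
    \Delta h  &= f(\bx) + \bs M\bz.
  \end{aligned}
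  \right.
\end{equation}
By Farkas' Lemma, the first line holds for some $\bw \ge \bzero$ exactly when
$f$ is increasing.

\begin{proposition}
\label{prop:main}
There is an increasing function $f$ such that $(C,f)$ has an ELRF if and only
if \eqref{eq:lin} has a solution that satisfies
\[
  \textup{(a)}\;\; \bu\bd \ge 0
  \qquad\text{or}\qquad
  \textup{(b)}\;\; \bw \le t\,\bs \;\text{ for some } t > 0.
\]
\end{proposition}

\begin{proof}
($\Longrightarrow$) Take $\bw$ as in the first line of \eqref{eq:lin} and, by
Lemma~\ref{lem:cert}, a solution of \eqref{eq:cert}. Put $h = \rho - \mu f$
and $\bs = \bv + \mu\bw$. Then
\[
  h(\bx) = \bu M\bz, \qquad \Delta h = \lambda f(\bx) + \bs M\bz.
\]
If $\mu = 0$ then (a) holds, and if $\mu > 0$ then (b) holds with $t = 1/\mu$.
When $\lambda > 0$, divide $h$, $\bu$ and $\bs$ by $\lambda$. This gives
\eqref{eq:lin} and preserves each of (a) and (b). When $\lambda = 0$, we have
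$\bs\bd \ge \bv\bd \ge 1$, so $-h$ is itself increasing. In that case
$(-h, 0, \bs, \bzero, \bu)$, in the roles of $(f, h, \bw, \bu, \bs)$,
satisfies \eqref{eq:lin} and (a).

($\Longleftarrow$) The function $f$ is increasing. Let $\mu = 0$ if (a) holds
and $\mu = 1/t$ otherwise, and undo the substitution: $\rho = h + \mu f$,
$\bv = \bs - \mu\bw \ge \bzero$, $\lambda = 1$. The identities in
\eqref{eq:cert} follow from \eqref{eq:lin}. Since $\lambda > 0$, and since
$\mu > 0$ or $\bu\bd \ge 0$, both inequalities hold for large $k$. Now apply
Lemma~\ref{lem:cert}.
\end{proof}

\begin{algorithm}[ht]
\caption{Detection of an increasing function and an ELRF}
\label{algo}
\begin{algorithmic}[1]
\REQUIRE a rational SLC loop $C$ with at least one transition
\ENSURE $(f,\rho,k)$ such that $f$ is increasing and $\rho$ is an ELRF for
  $(C,f)$ with threshold $k$, or \textbf{false} if there is no such triple
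\IF{linear programming finds a solution of \eqref{eq:lin} with $\bu\bd \ge 0$}
  \RETURN $(f,\; h,\; 1 - \bs\bd)$
\ELSIF{Lemma~\ref{lem:scale} finds a solution of \eqref{eq:lin} and $t > 0$
       with $\bw \le t\,\bs$}
  \RETURN $\bigl(f,\; h + f/t,\; \max\{1 - (\bs - \bw/t)\bd,\; -t\,\bu\bd\}\bigr)$
\ELSE
  \RETURN \FALSE
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Given a rational SLC loop $C$, one can decide in polynomial time whether there
is an increasing function $f$ such that $(C,f)$ has an ELRF and, if so,
compute $f$, an ELRF and a threshold.
\end{theorem}

\begin{proof}
Algorithm~\ref{algo} tests the two alternatives of
Proposition~\ref{prop:main} and returns the witnesses constructed in its
proof. System \eqref{eq:lin} has $2n + 3m$ unknowns and polynomial size, so
both tests take polynomial time.
\end{proof}

This completes the solution of the two problems. The next example shows that
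neither test can be left out.

\begin{example}
\label{ex:separation}
Comparing coefficients shows that the solutions of \eqref{eq:lin} for
$C_\gamma$ are
\[
  f = -\theta y, \quad h = \theta x, \quad
  \bw = (0,0,\theta), \quad \bu = (\theta,0,0), \quad \bs = (0,\theta,0),
  \qquad \theta \ge 1.
\]
Condition (b) always fails, because $w_3 > 0 = s_3$, and (a) holds exactly
when $\gamma \ge 0$. Thus $C_0$ passes only the first test, and $C_{-1}$ has
no ELRF for any increasing function.

Now add to $C_{-1}$ the fourth constraint $y' - y \ge -1$. The possible $f$
and $h$ are unchanged, and $\bu\bd = -\theta$, so (a) still fails. However,
for $\theta = 1$ we can take $\bw = (0,0,1,0)$, $\bu = (1,0,0,0)$ and
$\bs = (0,1,1,1)$, which satisfy (b) with $t = 1$. This gives the ELRF
$\rho = x - y$ with threshold $2$.
\end{example}

\begin{remark}
\label{rem:affine}
Theorems~\ref{thm:given} and~\ref{thm:main} also hold when $\rho$ is allowed
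to be affine. As in \cite[Corollary~3.12]{BagnaraM13}, add a variable $x_0$
with $x_0 = x_0' = 1$. Its coefficient in $\rho$ is the constant term, and its
coefficient in $f$ only shifts the threshold.
\end{remark}

\subsection{The Original Algorithms}

The two theorems of \cite{BagnaraM13} are phrased as statements about
particular algorithms, and we now recover that form. In our notation, the
algorithms use the following formulas, where $\bu, \bv \ge \bzero$ and $P$,
$P'$ are further unknowns:
\begin{align*}
  \dec_1 &:\; \Delta\rho = \bv M\bz,\;\; \bv\bd \ge 1; &
  \dec_2 &:\; \Delta\rho = \lambda f(\bx) + \bv M\bz,\;\;
              P + \bv\bd \ge 1,\;\; \lambda > 0; \\
  \pos_1 &:\; \rho(\bx) = \bu M\bz,\;\; \bu\bd \ge 0; &
  \pos_2 &:\; \rho(\bx) = \mu f(\bx) + \bu M\bz,\;\;
              P' + \bu\bd \ge 0,\;\; \mu > 0.
\end{align*}
Their Algorithm~1 receives $f$ and accepts if some $\dec_i \land \pos_j$ is
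satisfiable. Their Algorithm~2 first computes the polyhedron $\inc$ of
increasing functions, by eliminating $\bw$ from the first line of
\eqref{eq:lin}. It then makes the same test, with unknown vectors $\bp$ and
$\bp'$ in place of $\lambda f$ and $\mu f$. It requires $\bp/\lambda \in \inc$
when $i = 2$, $\bp'/\mu \in \inc$ when $j = 2$, and the non-linear equation
$\bp/\lambda = \bp'/\mu$ when $i = j = 2$.

\begin{corollary}[{\cite[Theorems~3.10 and~3.16]{BagnaraM13}}]
Let $C$ be a rational SLC loop with at least one transition. Given an
increasing function $f$, Algorithm~1 of \cite{BagnaraM13} decides in
polynomial time whether $(C,f)$ has an ELRF. Algorithm~2 of \cite{BagnaraM13}
decides whether $(C,f)$ has an ELRF for some increasing $f$. Its
satisfiability test has the same outcome over $\Qset$ and over $\Rset$, and
Algorithm~\ref{algo} computes that outcome.
\end{corollary}

\begin{proof}
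A solution of \eqref{eq:cert} solves some $\dec_i \land \pos_j$, with
$P = \lambda k$ and $P' = \mu k$. Conversely, a solution of
$\dec_i \land \pos_j$ solves \eqref{eq:cert} for large $k$, once an absent
$\lambda$ or $\mu$ is set to $0$. So Algorithm~1 is correct by
Lemma~\ref{lem:cert}, and it solves four linear programs.

The additional requirements of Algorithm~2 say that $\bp$ and $\bp'$, where
present, are $\lambda f$ and $\mu f$ for one increasing $f$. When neither is
present, $f = -\rho$ is increasing. So its test asks whether \eqref{eq:cert}
is solvable for some increasing $f$. Over $\Qset$, by Lemma~\ref{lem:cert},
this is the question decided by Algorithm~\ref{algo}.

Finally, the calculation in the first half of Proposition~\ref{prop:main}
turns a real solution of the test into a real solution of \eqref{eq:lin} with
(a) or (b). In case (b), round $t$ up to an integer and fix it. In both cases
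we have a real solution of a linear system with rational coefficients, so
there is also a rational one, and Proposition~\ref{prop:main} applies.
\end{proof}

\section{Related Work}
\label{sec:related}

The definitions, system \eqref{eq:cert} and the decidability of both problems
are due to Bagnara and Mesnard \cite{BagnaraM13}. Lemma~\ref{lem:scale}
replaces their two linearization lemmas and the proposition that combines
them. Together with Proposition~\ref{prop:main}, it also replaces the
computation of $\inc$ and the appeal to non-linear arithmetic. The standard
decision procedures for the latter work over $\Rset$, whereas an ELRF has
rational coefficients. Theorem~\ref{thm:main} avoids this issue, since its
proof never leaves $\Qset$.

Leike and Heizmann \cite{LeikeH15} and Li, Zhu and Feng \cite{LiZF16} consider
ranking functions with more than two phases. Their complete procedures also
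use non-linear constraint solving (see \cite[Section~1]{Ben-AmramG17}).

The closest work is that of Ben-Amram and Genaim
\cite[Section~3]{Ben-AmramG17}. They convert a multiphase ranking function
with affine components into a \emph{nested} one, a notion from
\cite{LeikeH15}, and obtain a polynomial-time procedure for each depth. Depth
two is the affine variant of our second problem, and we claim no improvement
on their result for that variant. The substitution $h = \rho - \mu f$ and the
subsequent scaling are their construction at depth two. Up to additive
constants, \eqref{eq:lin} says that $\langle -f, h\rangle$ is nested.

Their criterion does not decide the problem as posed in \cite{BagnaraM13},
where $\rho$ is linear. The loop $C_{-1}$ has the nested ranking function
$\langle y+1,\, x+1\rangle$, yet Example~\ref{ex:separation} shows that it has
no ELRF. In the other direction, the linear problem contains the affine one by
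Remark~\ref{rem:affine}. Our contribution is the observation that the whole
difference is the condition ``(a) or (b)'' on the multipliers, and that this
condition can be tested in the same way as the existence of a threshold.

Lemma~\ref{lem:scale} is a special case of known results. The clauses
$\beta_i \ne 0 \lor \alpha_i \le 0$ are Horn disjunctive linear relations,
whose satisfiability was shown to be decidable in polynomial time by Jonsson
and B\"ackstr\"om \cite{JonssonB96} and by Koubarakis \cite{Koubarakis96}. Our
proof is their propagation method. The hypothesis $\beta_i \ge 0$ allows it to
end with a plain average.

Recent preprints address broader questions for rational SLC loops. Karimov,
Ouaknine and Worrell \cite{KarimovOW26} show that termination is decidable.
Zhao, Zhao and Gan \cite{ZhaoZG26} show that termination, and the existence of
a multiphase ranking function of unrestricted depth, are coNP-complete. Genaim
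\cite{Genaim26} decides the latter question for loops with affine updates.
None of these results is used here.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For rational SLC loops, the detection of eventual linear ranking functions
reduces to linear systems with at most one unknown scale factor. The factor is
the threshold when the increasing function is given, and the reciprocal of a
Farkas multiplier when it is not. This gives an elementary proof of both
theorems of Bagnara and Mesnard and a polynomial bound for the second.

Algorithm~\ref{algo} needs only a solver for linear constraints over $\Qset$.
It could therefore replace the relaxation of the non-linear test that is
implemented in \cite[Section~3.4]{BagnaraM13}. We have not implemented it, and
an experimental comparison remains to be done. Our completeness argument does
not apply to loops over the integers.

\begin{thebibliography}{99}

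\bibitem{BagnaraM13}
R.~Bagnara and F.~Mesnard.
Eventual linear ranking functions.
In \emph{Proc.\ PPDP 2013}, pages 229--238. ACM, 2013.
Numbering as in arXiv:1306.1901.

\bibitem{Ben-AmramG17}
A.~M. Ben-Amram and S.~Genaim.
On multiphase-linear ranking functions.
In \emph{Proc.\ CAV 2017}. Springer, 2017.
Numbering as in arXiv:1703.07547.

\bibitem{Survey}
A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine, and J.~Worrell.
Termination analysis of linear-constraint programs.
arXiv:2509.06752, 2025.

\bibitem{Genaim26}
S.~Genaim.
Deciding the existence of multiphase-linear ranking functions for affine loops.
arXiv:2612.22710, 2026.

\bibitem{JonssonB96}
P.~Jonsson and C.~B\"ackstr\"om.
A linear-programming approach to temporal reasoning.
In \emph{Proc.\ AAAI 1996}. AAAI Press, 1996.

\bibitem{KarimovOW26}
T.~Karimov, J.~Ouaknine, and J.~Worrell.
Termination is decidable for linear constraint loops over the reals.
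arXiv:2612.11770, 2026.

\bibitem{Koubarakis96}
M.~Koubarakis.
Tractable disjunctions of linear constraints.
In \emph{Proc.\ CP 1996}. Springer, 1996.

\bibitem{LeikeH15}
J.~Leike and M.~Heizmann.
Ranking templates for linear loops.
\emph{Logical Methods in Computer Science}, 11(1), 2015.

\bibitem{LiZF16}
Y.~Li, G.~Zhu, and Y.~Feng.
The $L$-depth eventual linear ranking functions for single-path linear
constraint loops.
In \emph{Proc.\ TASE 2016}. IEEE, 2016.

\bibitem{PodelskiR04}
A.~Podelski and A.~Rybalchenko.
A complete method for the synthesis of linear ranking functions.
In \emph{Proc.\ VMCAI 2004}. Springer, 2004.

\bibitem{Schrijver86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{SohnVG91}
K.~Sohn and A.~Van Gelder.
Termination detection in logic programs using argument sizes.
In \emph{Proc.\ PODS 1991}. ACM, 1991.

\bibitem{ZhaoZG26}
Y.~Zhao, T.~Zhao, and T.~Gan.
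On the termination of linear constraint loops.
arXiv:2612.20477, 2026.

\end{thebibliography}

\end{document}
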